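# PadAndCap: Near-Optimal Stochastic Scheduling from Samples without Tail Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preemptive scheduling of $n$ weighted jobs whose sizes are drawn from unknown distributions. Given samples of each job, the learner must output a policy whose expected cost is within a factor $1+\varepsilon$ of the best adaptive policy that knows the distributions. We show that this is possible with no assumption on the tails beyond finite means. On identical machines with release dates, our algorithm PadAndCap needs $\tilde O(n/\varepsilon^2)$ samples per job for weighted completion time and $\tilde O(n^2/\varepsilon^2)$ for weighted flow time. Both bounds are optimal up to a squared logarithm. For the classical single-machine problem without release dates, we prove that the sample complexity is exactly $\Theta(n/\varepsilon^2)$ and attain it in polynomial time.

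## 1 Introduction

A scheduler rarely knows how long a job will run. In stochastic scheduling it is given the distribution of each job's size instead. On one machine, expected weighted completion time is then minimized by the Gittins index policy (Sevcik, 1974; Weiss, 1995). For parallel machines with release dates, a 2-approximation is known (Megow & Vredeveld, 2014). With no information about the sizes, the best ratio on one machine tends to 2 and is attained by round robin (Motwani et al., 1994). In practice one has logs of earlier runs, and these are often heavy-tailed. How many logged runs are as good as knowing the distributions?

Several recent papers give partial answers. Moseley et al. (2025) show that the Gittins policy is brittle, and design a variant that is near-optimal when the predicted and true distributions are multiplicatively close. Their condition covers the entire tail, so an empirical distribution cannot meet it when sizes are unbounded. For the M/G/1 queue, where all jobs share one distribution, Ramakrishna et al. (2026) give distribution-dependent bounds for a truncated empirical Gittins policy, and Gast et al. (2026) prove that a shifted one is asymptotically optimal. Merlis et al. (2023) treat exponential sizes, and te Rietmole & Uetz (2024) study non-preemptive sequencing from one sample. The general bounds of Guo et al. (2021) for product distributions require a bounded objective, together with finite supports or a strong form of monotonicity. To our knowledge, it was open whether any number of samples depending only on $n$ and $\varepsilon$ suffices, even on one machine.

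We answer this question and determine the number. The main technical finding concerns the time that jobs spend waiting. Although the cost may have infinite variance, waiting can be given a second moment that is controlled by the optimal expected cost alone. Our general algorithm uses no structure of the optimal policy, so it also covers parallel machines, release dates and flow time.

Section 2 defines the problem and lists the bounds. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 removes the logarithms in the single-machine case. Lower bounds follow in Section 6 and high-probability guarantees in Section 7. Section 8 concludes.

## 2 Problem Statement

There are $M\ge1$ identical machines and $n\ge2$ jobs. Job $j$ has a known weight $w_j>0$, a known release date $r_j\ge0$, and a size $X_j\ge0$ drawn from a distribution $D_j$ with finite mean $\mu_j$. Sizes are independent. The *age* of a job is the service it has received. Job $j$ is *active* from $r_j$ until the time $C_j$ at which its age reaches $X_j$. A job of size zero completes at its release date.

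Active jobs are served at rates $u_j(t)\in[0,1]$ with $\sum_ju_j(t)\le M$. At time 0 and after each completion, a *policy* chooses a plan of future rates and follows it until the next completion. The choice is a measurable, possibly randomized, function of the history.

The objectives are weighted completion time $\sum_jw_jC_j$ and weighted flow time $\sum_jw_j(C_j-r_j)$. Up to terms that no policy affects, both equal the *delay*
$$W=\sum_jw_j(C_j-r_j-X_j)=\int_0^\infty\sum_{j\text{ active}}w_j\,(1-u_j(t))\,dt. \tag{1}$$
Let $W^*=W^*(D)=\inf_\pi\mathbb EW^\pi$ and $\Lambda=\sum_jw_j\mu_j$. The optimal expected flow and completion times are
$$\mathrm{OPT}_F=W^*+\Lambda,\qquad \mathrm{OPT}_C=\mathrm{OPT}_F+\textstyle\sum_jw_jr_j .$$
Under either objective, the *excess* of a policy is $\mathrm{exc}(\pi)=\mathbb EW^\pi-W^*\ge0$.

A *learner* receives $m$ independent samples from each $D_j$ and outputs a policy $\hat\pi$, which is run on fresh sizes.

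**Definition 1 ($\varepsilon$-accuracy).** A learner is $\varepsilon$-accurate for completion time if $\mathbb E\,\mathrm{exc}(\hat\pi)\le\varepsilon\,\mathrm{OPT}_C$ on every instance with $n$ jobs. It is $\varepsilon$-accurate for flow time if the same holds with $\mathrm{OPT}_F$.

The difficulty is that the means cannot be estimated. Suppose all jobs have size 1, except that one unknown job is enormous with a probability far below $1/m$. Without preemption, a learner can only guess which job to put last, and with unit weights on one machine it loses a factor of order $n$. We must therefore come close to an optimum whose value we cannot approximate.

For $\varepsilon$ below a universal constant, we prove these bounds on $m$.

| Setting | Sufficient | Necessary |
|---|---|---|
| One machine, no release dates | $O(n/\varepsilon^2)$, in polynomial time | $\Omega(n/\varepsilon^2)$ |
| General, completion time | $O(n\varepsilon^{-2}\log^2(n/\varepsilon))$ | $\Omega(n/\varepsilon^2)$ |
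| General, flow time | $O(n^2\varepsilon^{-2}\log^2(n/\varepsilon))$ | $\Omega(n^2/\varepsilon^2)$ |

All lower bounds hold already for $M=1$. The last two rows concern samples only, since exact optimization is NP-hard there even for known deterministic sizes. Throughout, $C$ denotes a universal constant that may change from line to line, and $x\wedge y=\min(x,y)$.

## 3 Algorithm

A policy computed for estimated distributions can behave badly on the true ones. PadAndCap avoids this by *padding* each job to a surrogate size whose distribution is exactly the one used for planning.

The samples are split into two batches. The first supplies the possible surrogate sizes. The rank of the real job in the second batch selects one of them. This rank is uniform whatever $D_j$ is. The surrogate sizes are shifted upward in quantile, so a job normally finishes before its surrogate does, and its rank is known in time. If a job outlasts its largest surrogate size, we *cap* the simulation and finish all jobs by weighted round robin.

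Surrogates selected by rank come from mechanism design (Hartline et al., 2011; Hartline & Taggart, 2019). So does the use of shifted quantiles with a divergence bound (Guo et al., 2019). Round robin is a standard safeguard against bad predictions (Purohit et al., 2018).

Let $N=\lfloor m/2\rfloor$, $\Delta=4\sqrt{\log N/N}$, $\psi(u)=\arcsin\sqrt u$ and $\theta_i=\psi(i/N)$. In Sections 3 and 4 we assume $n\le N$ and $22\Delta\le1$. For $1\le i\le N$, define the shifted rank
$$\sigma(i)=\min\big\{k:\ \theta_k\ge(\theta_i+2\Delta)\wedge(\tfrac\pi2-22\Delta)\big\}.$$

> **Algorithm 1: PadAndCap**
>
> 1. For each job $j$, sort $N$ samples as $Y_{j,1}\le\dots\le Y_{j,N}$ and another $N-1$ as $Y'_{j,1}\le\dots\le Y'_{j,N-1}$. Put $Y'_{j,N}=\infty$.
> 2. Let $\tilde D_j$ be the law of $Y_{j,\sigma(R)}$ for $R$ uniform on $\{1,\dots,N\}$. Set the cap $\tau_j=Y_{j,\sigma(N)}$.
> 3. Using only the first batch, choose a policy $\tilde\pi$ whose expected delay under $\tilde D$ is at most $W^*(\tilde D)+N^{-2}\sum_jw_j\tau_j$.
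> 4. Check that $Y_{j,\sigma(i)}\ge Y'_{j,i}\wedge\tau_j$ for all $i,j$. If the check fails, output Share.
> 5. Otherwise output the policy that simulates $\tilde\pi$ as follows.
>    - When job $j$ completes, compute the rank $R_j$ of $X_j$ among $X_j,Y'_{j,1},\dots,Y'_{j,N-1}$, breaking ties uniformly at random.
>    - Report $j$ as complete to $\tilde\pi$ when its simulated age reaches $\tilde X_j=Y_{j,\sigma(R_j)}$. Capacity assigned to a finished job stays idle.
>    - If a job $j$ is still active at age $\tau_j$, switch permanently to Share.

> **Algorithm 2: The Share subroutine**
>
> If at most $M$ jobs are active, serve each at rate 1. Otherwise serve each active job at rate $u_j=1\wedge\lambda w_j$, where $\lambda$ is chosen so that $\sum_ju_j=M$.

Step 3 can be carried out measurably (Appendix C).

## 4 Theoretical Analysis

We first bound the cost of switching to Share. Next we show that the surrogate distributions are dominated by a small perturbation of the true ones, and that this perturbation barely raises the optimal delay. The theorem follows by combining these facts.

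### 4.1 Guarantees for Share

Define
$$z_{ij}=w_jX_i\wedge w_iX_j,\qquad Z=\frac1M\sum_{i\ne j}z_{ij},\qquad K=\Lambda+\mathbb EZ,\qquad B=2\sqrt{K\cdot\mathrm{OPT}_F},$$
where the sum is over ordered pairs. The first lemma is a form of the usual analysis of round robin (Motwani et al., 1994; Kim & Chwa, 2003).

**Lemma 2.** Started at any point of any schedule, Share incurs further delay at most $Z$.

*Proof.* Let $x_j\le X_j$ be the remaining sizes and $\Phi=\sum_{i\ne j}w_iw_j(x_i/w_i\wedge x_j/w_j)$. Then $0\le\Phi\le MZ$, and no term of $\Phi$ increases.

Suppose $j$ is active with $u_j<1$. Then $x_j/w_j$ decreases at rate $\lambda$. For any other active $i$, the quantity $x_i/w_i$ decreases at rate $u_i/w_i\le\lambda$. So the term $(i,j)$ decreases at rate at least $w_ju_i$. Summing over $i$ gives $w_j(M-u_j)\ge Mw_j(1-u_j)$. By (1), $\Phi$ falls at least $M$ times as fast as delay accumulates. ∎

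**Lemma 3.** We have $K\le3\,\mathrm{OPT}_C$, $K\le n\Lambda$ and $\operatorname{Var}Z\le4\Lambda K$. Consequently, every event $F$ of probability at most $p$ satisfies
$$\mathbb E[Z\mathbf 1_F]\le pK+\sqrt p\,B. \tag{2}$$

*Proof.* In any schedule, $MC_j$ is at least the total size of the jobs finished by time $C_j$. Hence $\sum_jw_jC_j\ge Z/2$. Since also $\Lambda\le\mathrm{OPT}_C$, the first claim follows. The second follows from
$$z_{ij}\le\sqrt{w_iX_i\cdot w_jX_j}\le(w_iX_i+w_jX_j)/2. \tag{3}$$

By (3) and independence, $Z$ is square integrable. Put $t_j=X_j/w_j$, so that $z_{ij}=w_iw_j(t_i\wedge t_j)$ and $z_{jj}=w_jX_j$. The inequality $(t_i\wedge t_j)(t_i\wedge t_k)\le t_i(t_j\wedge t_k)$ gives $z_{ij}z_{ik}\le w_iX_i\,z_{jk}$. For $j,k\ne i$, the two factors on the right are independent. The Efron–Stein inequality now yields
$$\operatorname{Var}(MZ)\le\sum_i\mathbb E\Big(2\sum_{j\ne i}z_{ij}\Big)^2\le4\Lambda\sum_{j,k}\mathbb Ez_{jk}=4\Lambda(\Lambda+M\,\mathbb EZ).$$
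Dividing by $M^2$ proves the third claim. Finally, $\mathbb E[Z\mathbf 1_F]\le p\,\mathbb EZ+\sqrt{p\operatorname{Var}Z}$ by Cauchy–Schwarz, and $4\Lambda K\le B^2$. ∎

### 4.2 Notation

Let $F_j^{-1}$ be the quantile function of $D_j$. We write $Y_{j,i}=F_j^{-1}(A_{j,i})$ and $Y'_{j,i}=F_j^{-1}(A'_{j,i})$, where $A_{j,i}$ and $A'_{j,i}$ are order statistics of $N$ and $N-1$ independent uniform variables.

Let $a=5\Delta$ and $\alpha=9a^2$, so that $\alpha<1/2$. For $u\in[0,1]$, define
$$d(u)=u\wedge(1-u),\qquad g(u)=d(u)\wedge\sqrt{\alpha\,d(u)},\qquad G(u)=u-g(u).$$
Since $|g'|\le1$, the function $G$ is a continuous distribution function with density $1-g'$. Its $\chi^2$-divergence from the uniform distribution is
$$\chi=\int_0^1g'(u)^2\,du=2\alpha+\frac\alpha2\log\frac1{2\alpha}\le\frac{C\log^2m}m. \tag{4}$$
Let $D_j^+$ be the law of $F_j^{-1}(V)$ for $V\sim G$. It does not depend on the samples. We write $P\preceq Q$ if $Q$ stochastically dominates $P$.

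### 4.3 Good events

Let $\mathcal E$ be the event that, for every $j$,
$$|\psi(A_{j,i})-\theta_i|\le\Delta\quad(i\le N),\qquad\psi(A'_{j,i})\le\theta_i+\Delta\quad(i\le N-1).$$

**Lemma 4.** $\Pr(\mathcal E^c)\le3N^{-6}$.

This is a Chernoff bound, proved in Appendix A.

**Lemma 5.** On $\mathcal E$, the check in Step 4 passes, and $\tilde D_j\preceq D_j^+$ for every $j$.

*Proof.* We drop the index $j$. If $\sigma(i)=\sigma(N)$, then $Y_{\sigma(i)}=\tau$. Otherwise $i<N$ and $\theta_{\sigma(i)}\ge\theta_i+2\Delta$, so $A_{\sigma(i)}\ge A'_i$. The check passes in both cases.

The increments $\theta_i-\theta_{i-1}$ are largest at the two ends, where they equal $\theta_1\le\pi/(2\sqrt N)\le\Delta$. Put $u=A_{\sigma(i)}$ and $v=(i-1)/N$. By the minimality of $\sigma(i)$,
$$\psi(u)\le\theta_{\sigma(i)-1}+2\Delta\le(\psi(v)+a)\wedge(\tfrac\pi2-4a).$$
Since $4a\le1$, this gives $1-u\ge\sin^2(4a)\ge\alpha$.

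We claim that $G(u)\le v$. This is clear if $u\le v$. If $d(u)<\alpha$, then $u<\alpha$ and $G(u)=0$. In the remaining case, $t=\psi(u)-\psi(v)$ lies in $[0,a]$, and
$$u-v=\sin t\,\sin(2\psi(u)-t)\le a\big(2\sqrt{d(u)}+a\big)\le3a\sqrt{d(u)}=g(u).$$
This proves the claim.

Now draw $V\sim G$ and set $R=\lceil NG(V)\rceil$, which is uniform. Then $G(A_{\sigma(R)})\le(R-1)/N<G(V)$. Hence $Y_{\sigma(R)}\le F^{-1}(V)$. ∎

### 4.4 Bounding the optimal delay of the surrogates

**Lemma 6.** If $P_j\preceq Q_j$ for all $j$, then $W^*(P)\le W^*(Q)$.

*Proof.* Couple $X_j\sim P_j$ and $X_j'\sim Q_j$ so that $X_j\le X'_j$, independently over $j$. Simulate any policy for $Q$. When job $j$ completes, draw $X_j'$ from its conditional law and pad the job to that size. Every active job is active in the simulation and has the same rate there. By (1), the real delay is at most the simulated delay. ∎

For a policy $\pi$ with delay $W$ and a number $T\ge0$, let $\pi|_T$ follow $\pi$ until the time $\inf\{t:\text{delay accumulated by }t\text{ exceeds }T\}$, and then run Share. This time can be read off the current plan, so $\pi|_T$ is a policy. By Lemma 2,
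$$W^{\pi|_T}\wedge T=W\wedge T,\qquad W^{\pi|_T}\le W\wedge T+Z\mathbf 1\{W>T\}. \tag{5}$$

A near-optimal policy cannot gain much from any such cap. The next lemma turns this into a second-moment bound, by the integration used in the Garsia–Neveu inequality (Garsia, 1973).

**Lemma 7.** If $\pi$ has delay $W$ and excess $\zeta<\infty$, then for every $T\ge0$,
$$\mathbb E(W\wedge T)^2\le4B^2+4\zeta(K+T).$$

*Proof.* Since $\mathbb EW^{\pi|_t}\ge W^*$, (5) gives
$$\mathbb E(W-t)_+\le\zeta+\mathbb E[Z\mathbf 1\{W>t\}]\qquad\text{for all }t\ge0.$$
Integrate over $t\in[0,T]$ and write $b^2=\mathbb E(W\wedge T)^2$. Then
$$\frac{b^2}2\le\zeta T+\mathbb E[Z\,(W\wedge T)]\le\zeta T+K(W^*+\zeta)+b\sqrt{\operatorname{Var}Z}.$$
The last term is at most $b^2/4+\operatorname{Var}Z$. By Lemma 3, $KW^*+\operatorname{Var}Z\le B^2$. Rearranging completes the proof. ∎

**Lemma 8.** $W^*(D^+)\le W^*+2B\sqrt{e^{n\chi}-1}$.

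*Proof.* Write $X_j=F_j^{-1}(U_j)$ with $U_j$ uniform. Passing from $D$ to $D^+$ reweights the $U_j$ by $\prod_j(1-g'(U_j))$. This product has mean 1 and variance $(1+\chi)^n-1$. By Cauchy–Schwarz, every policy $\pi'$ satisfies
$$W^*(D^+)\le\mathbb EW^{\pi'}+\|W^{\pi'}\|_2\sqrt{e^{n\chi}-1},$$
where the expectation and norm are under $D$.

For each $T\ge1$, choose $\pi$ with excess at most $T^{-2}$ and take $\pi'=\pi|_T$. Since $\Pr(W^\pi>T)\le(W^*+1)/T$ and $Z$ is square integrable, $\|Z\mathbf 1\{W^\pi>T\}\|_2\to0$ as $T\to\infty$. By (5) and Lemma 7, $\mathbb EW^{\pi'}\to W^*$ and $\limsup\|W^{\pi'}\|_2\le2B$. ∎

### 4.5 Correctness and sample complexity

**Lemma 9.** Let $F$ be the event that Step 4 fails or that $X_j>\tau_j$ for some $j$. Taking expectations over both the samples and the sizes,
$$\mathbb EW^{\hat\pi}\le\mathbb EW^*(\tilde D)+\Lambda/N+\mathbb E[Z\mathbf 1_F].$$

*Proof.* Define $R_j$ and $\tilde X_j$ as in Step 5, whether or not the algorithm computes them. Let $\tilde W$ be the delay of $\tilde\pi$ on the sizes $\tilde X$.

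By exchangeability, the ranks $R_j$ are uniform. They are independent of each other and of the first batch. So, given the first batch, $\tilde X$ has exactly the product law $\tilde D$. Since $\mathbb E\tau_j\le N\mu_j$, Step 3 gives $\mathbb E\tilde W\le\mathbb EW^*(\tilde D)+\Lambda/N$.

It remains to show that $W^{\hat\pi}\le\tilde W+Z\mathbf 1_F$. If the check fails, this is Lemma 2. If it passes, then $X_j\le Y'_{j,R_j}$ implies $\tilde X_j\ge X_j\wedge\tau_j$. Thus, before a switch, no surrogate finishes earlier than its real job, and the simulation coincides with the run of $\tilde\pi$ on $\tilde X$. By (1), the delay in this period is at most $\tilde W$. A switch happens only on $F$ and adds at most $Z$. ∎

**Theorem 10.** Let $m\ge3$ and $\eta=\sqrt{n/m}\,\log m$. If $\eta$ is below a universal constant, then PadAndCap satisfies
$$\mathbb E\,\mathrm{exc}(\hat\pi)\le C\Big(\eta\sqrt{K\cdot\mathrm{OPT}_F}+\eta^2K\Big).$$
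In particular, for $\varepsilon\in(0,1]$ it is $\varepsilon$-accurate for completion time with $m=O(n\varepsilon^{-2}\log^2(n/\varepsilon))$, and for flow time with $m=O(n^2\varepsilon^{-2}\log^2(n/\varepsilon))$.

*Proof.* For small $\eta$, the assumptions of Section 3 hold, and (4) gives $n\chi\le C\eta^2\le1$. On $\mathcal E$, Lemmas 5, 6 and 8 give $W^*(\tilde D)\le W^*+C\eta B$.

On $\mathcal E^c$ we use a cruder bound. Lemma 2 and (3) give $W^*(\tilde D)\le\sum_{i\ne j}\sqrt{w_i\tau_i\,w_j\tau_j}$. The caps are independent and $\mathbb E\tau_j\le N\mu_j$, so this sum has $L^2$ norm at most $nN\Lambda$. By Lemma 4 and Cauchy–Schwarz, $\mathbb E[W^*(\tilde D)\mathbf 1_{\mathcal E^c}]\le2\Lambda/N$.

Next,
$$\Pr(X_j>\tau_j)\le1-\frac{\sigma(N)}{N+1}\le(22\Delta)^2+\frac1N.$$
Together with Lemmas 4 and 5, this gives $\Pr(F)\le C\eta^2$. By (2), $\mathbb E[Z\mathbf 1_F]\le C(\eta B+\eta^2K)$. Lemma 9 and $\Lambda/N\le C\eta B$ now prove the first claim.

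By Lemma 3, the bound is at most $C\eta\,\mathrm{OPT}_C$. It is also at most $C(\eta\sqrt n+\eta^2n)\,\mathrm{OPT}_F$. Solving for $m$ gives the two sample sizes. ∎

## 5 Optimizing the Single-Machine Case

In this section $M=1$ and all $r_j=0$, so the two objectives agree. We write OPT for their optimum. Here padding is unnecessary, and we can plan on the empirical distributions $\hat D_j$ of all $m$ samples.

Let $S_j(x)=\Pr(X_j>x)$, let $\hat S_j$ be its empirical version, and let $\tau_j$ now be the largest sample. Starting from age 0, divide $[0,\tau_j)$ into *quanta*. The quantum that starts at $x$ ends at the largest sample value $y>x$ minimizing
$$\frac{\int_x^y\hat S_j}{w_j(\hat S_j(x)-\hat S_j(y))}.$$
Call this minimum the *price* of the quantum. The prices of one job are nondecreasing, since otherwise two consecutive quanta could be merged at a lower price than the first.

We use the following form of the index theorem (Sevcik, 1974; Weiss, 1995; see also Megow & Vredeveld, 2014). *Serving all quanta in nondecreasing order of price, skipping finished jobs, is optimal for $\hat D$.*

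The learner **CappedGittins** runs this schedule on the real jobs. It switches to Share if some job $j$ is still active at age $\tau_j$. The policy is computable in polynomial time.

The quanta depend on the samples, so we need a deviation bound for data-dependent ages. Put $e_j=(S_j-\hat S_j)_+$ on $[0,\tau_j)$ and $e_j=0$ elsewhere.

**Lemma 11.** Let $\nu$ be a sample-dependent measure on $[0,\tau_j)$ that gives mass at most 1 to each set $\{2^k\le m\hat S_j<2^{k+1}\}$, $k\ge0$. Then
$$\mathbb E\int e_j\,d\nu\le C\sqrt{\frac1m\,\mathbb E\int\hat S_j\,d\nu}.$$

The proof is in Appendix B.

**Theorem 12.** For $m\ge n$, CappedGittins has expected excess at most $C\sqrt{n/m}\;\mathrm{OPT}$.

*Proof.* We first express the empirical cost through prices, and then bound the estimation error separately at each price scale.

*Prices.* For a quantum $[x,y)$ of price $\rho$, minimality gives $\int_c^y\hat S_j\le\rho w_j(\hat S_j(c)-\hat S_j(y))$ for $c\in[x,y)$, with equality at $c=x$. Summing over quanta gives, for all $c$ and $\rho$,
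$$\int_{\{x\ge c:\ \text{price at }x\text{ is at most }\rho\}}\hat S_j(x)\,dx\le\rho\,w_j\hat S_j(c). \tag{6}$$

Draw independent sizes from $\hat D$. Let $\Theta_j$ be the price of the quantum in which job $j$ finishes, with $\Theta_j=0$ for size zero. The equality case says that the expected service in a quantum is $w_j\rho$ times the probability of finishing in it. Hence $w_j\mathbb E\Theta_j=\mu_j$. Likewise, the expected delay that $i$ causes to $j$ is $w_iw_j\mathbb E[\Theta_i\mathbf 1\{i\text{ finishes before }j\}]$. Therefore
$$\sum_{i<j}w_iw_j\,\mathbb E(\Theta_i\wedge\Theta_j)=\mathbb EW^*(\hat D)\le W^*.$$
These expectations include the samples. The inequality holds because $\hat D$ evaluates every fixed policy without bias.

For $l\in\mathbb Z$, let
$$p_{jl}=\Pr(\Theta_j>2^l),\qquad P_l=\sum_jw_jp_{jl},\qquad Q_l=\sum_jw_j\sqrt{p_{jl}/m}.$$
Since $\sum_l2^l\mathbf 1\{x>2^l\}\le2x$, we have $\sum_l2^l\sum_jw_j^2p_{jl}\le2\Lambda$. Independence of the $\Theta_j$ and Cauchy–Schwarz then give, respectively,
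$$\sum_l2^lP_l^2\le2\Lambda+4W^*,\qquad\sum_l2^lQ_l^2\le\frac{2n}m\Lambda. \tag{7}$$

*Estimation error.* The delay before a switch is at most the delay of the sequence of quanta on the sizes $X_j\wedge\tau_j$. Let $y=y_{ij}(x)$ be the total length of the quanta of $j$ that precede age $x$ of job $i$. Given the samples, the expectation of the latter delay is
$$\sum_{i\ne j}w_j\int_0^{\tau_i}S_i(x)\,S_j(y)\,\mathbf 1\{y<\tau_j\}\,dx.$$
The same formula with $\hat S$ equals $W^*(\hat D)$. The difference is thus at most
$$\sum_{i\ne j}w_j\int_0^{\tau_i}\Big[e_i(x)\hat S_j(y)+\big(\hat S_i(x)+e_i(x)\big)e_j(y)\Big]dx. \tag{8}$$

Let $I_{il}$ be the interval of ages of job $i$ with price in $(2^l,2^{l+1}]$. Condition on the samples of $i$ and fix $x\in I_{il}$. All quanta of $j$ with price at most $2^l$ precede $x$. So the conditional expectation of $\hat S_j(y)$ is at most $p_{jl}$. By Lemma 11, applied to a point mass at $y$ when $y<\tau_j$, that of $e_j(y)$ is at most $C\sqrt{p_{jl}/m}$.

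Next, (6) gives $\mathbb E\int_{I_{il}}\hat S_i\le2^{l+1}w_ip_{il}$. It also shows that $I_{il}$ meets each set $\{2^k\le m\hat S_i<2^{k+1}\}$ in length at most $2^{l+2}w_i$. Applying Lemma 11 to Lebesgue measure on $I_{il}$ divided by this number gives
$$\mathbb E\int_{I_{il}}e_i\le C\,2^lw_i\sqrt{p_{il}/m}.$$
Hence the expectation of (8) is at most $C\sum_l2^l(P_lQ_l+Q_l^2)$. By (7) and Cauchy–Schwarz, this is at most $C\sqrt{n/m}\,\mathrm{OPT}$.

*The cap.* By exchangeability, a switch has probability at most $n/(m+1)$. By Lemmas 2 and 3, it adds at most $C\sqrt{n/m}\,\mathrm{OPT}$ in expectation. ∎

## 6 Lower Bounds

One construction gives all the lower bounds. It pits a stream of known jobs against many jobs that are almost always empty.

**Theorem 13.** Let $1\le k<n$. For every learner there is a single-machine instance with $n$ jobs on which
$$\mathbb E\,\mathrm{exc}(\hat\pi)\ge\frac1{330}\min\Big\{1,\sqrt{\frac{k(n-k)}m}\Big\}\,\mathrm{OPT}_F.$$
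For $k=1$, all weights are 1 and all release dates are 0.

For $\varepsilon<1/330$, taking $k=1$ gives $m=\Omega(n/\varepsilon^2)$ for completion time. Taking $k=\lfloor n/2\rfloor$ gives $m=\Omega(n^2/\varepsilon^2)$ for flow time.

*Proof.* Set $p=1/(k(n-k))$ and $\beta=\frac16\min\{1,(mp)^{-1/2}\}$. There are $k$ *stream* jobs of size 2 and weight 1, released at times $0,2,\dots,2k-2$. The other $n-k$ jobs are *rare*. They have weight $k$ and are released at time 0.

Rare job $j$ has size zero with probability $1-p$. Otherwise its size is $k$ with probability $\frac12+\beta s_j$, and $3k$ with the remaining probability. We draw the signs $s_j\in\{\pm1\}$ independently and uniformly.

Let $J$ be the set of nonempty rare jobs. We have $\Lambda\le5k$. Serving the rare jobs first gives expected delay at most $3k^2\,\mathbb E\big[|J|+\binom{|J|}2\big]\le5k$. So $\mathrm{OPT}_F\le10k$ for every choice of signs.

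The set $J$ is revealed at time 0. The excess is therefore an average of nonnegative conditional excesses, and we may keep only those with $|J|=1$. This event has probability at least $1/(ek)$.

Condition on $J=\{j\}$. Serving the stream first gives delay $2k^2$. Serving $j$ first gives expected delay $(2-2\beta s_j)k^2$.

For an arbitrary policy, let $y_i$ be the age of $j$ at the $i$th stream completion. That completion occurs no earlier than $2i+y_i$, so the stream's delay is at least $\sum_iy_i$. Each stream job that finishes before $j$ adds $2k$ to the delay of $j$. Thus
$$W\ge\sum_{i=1}^k\big(y_i+2k\,\mathbf 1\{y_i<X_j\}\big).$$
A term with $y_i<k$ is at least $2k$, and any other term is at least $X_j$.

Let $\phi$ be the fraction of stream jobs that finish before $j$ reaches age $k$. It is determined by the samples and internal randomness, and does not depend on whether $X_j$ is $k$ or $3k$. We have $W\ge2k^2\phi+kX_j(1-\phi)$. So the conditional excess is at least $2\beta k^2\,\mathbb E\phi$ if $s_j=1$, and at least $2\beta k^2\,\mathbb E(1-\phi)$ if $s_j=-1$.

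Flipping $s_j$ changes the law of the samples by a Kullback–Leibler divergence of
$$2mp\beta\log\frac{1+2\beta}{1-2\beta}\le16mp\beta^2\le\frac12.$$
By Pinsker's inequality, it changes $\mathbb E\phi$ by at most $1/2$. Averaged over the signs, the conditional excess is therefore at least $\beta k^2/2$. Hence some choice of signs has expected excess at least $\beta k/(2e)\ge\beta\,\mathrm{OPT}_F/(20e)$. Since $120e<330$, the theorem follows. ∎

## 7 High-Probability Guarantees

To raise the confidence, we train several policies and compare them on fresh size vectors. A bad policy may hide its cost in a rare event, so we compare capped means. This technique is used for algorithm configuration by Kleinberg et al. (2017) and Weisz et al. (2018), and with caps at empirical quantiles by Weisz et al. (2019). In our setting, Share also controls the cost beyond the cap.

**Theorem 14.** Let $\delta\in(0,1)$ and $k=\lceil\log_2(2/\delta)\rceil$. Suppose a learner has expected excess at most $\zeta_0$ with $m\ge7200$ samples per job. With $3km$ samples per job, one can output a policy whose excess is at most $4\zeta_0+C(B/\sqrt m+K/m)$ with probability at least $1-\delta$.

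All upper bounds in Section 2 therefore hold with probability $1-\delta$, using a factor $O(\log(2/\delta))$ more samples.

*Proof.* Train $k$ candidates independently. By Markov's inequality, one has excess at most $2\zeta_0$ with probability at least $1-\delta/2$. Put $L=km$, $\rho=1800/m$ and $\iota=\log(8k/\delta)$. Then $\iota\le3k$, so $\iota/L\le\rho/600$.

For each candidate $\pi$, with delay $W$, let $T$ be its $\lceil2\rho L\rceil$-th largest delay on $L$ fresh size vectors. Its *score* is the average of $W\wedge T$ on $L$ further vectors. Discard candidates with $T=\infty$, which almost surely spares those of finite excess. Output $\pi|_T$ for the remaining candidate with the lowest score, or Share if none remains.

Fix a candidate and write $b^2=\mathbb E(W\wedge T)^2$, with $T$ held fixed. Chernoff bounds for a uniform order statistic and Bernstein's inequality show that, with probability at least $1-4e^{-\iota}$,
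$$\Pr(W>T)\le4\rho,\qquad\Pr(W\ge T)\ge\rho,\qquad|\text{score}-\mathbb E(W\wedge T)|\le b\sqrt{2\iota/L}+T\iota/L.$$
These bounds hold for all candidates with probability at least $1-\delta/2$.

Let $\zeta=\mathrm{exc}(\pi|_T)$, $x=\sqrt\rho\,b$ and $\gamma=2\sqrt\rho B+4\rho K$. The second bound gives $\rho T\le x$. Lemma 7, applied to $\pi|_T$, then gives
$$x^2\le4\rho B^2+4\rho\zeta K+4\zeta x,$$
and so $x\le\gamma+5\zeta$. The sampling error is at most $x/15$.

By (2) and (5), $0\le\mathbb EW^{\pi|_T}-\mathbb E(W\wedge T)\le\gamma$. Hence $\zeta\le\mathrm{exc}(\pi)+\gamma$ and
$$|\text{score}-(W^*+\zeta)|\le\zeta/3+2\gamma.$$
Comparing the winner with the good candidate bounds the winner's excess by $2(2\zeta_0+\gamma)+6\gamma$. ∎

## 8 Conclusions and Future Work

Preemption makes near-optimal scheduling learnable for all independent size distributions with finite means. The sample complexity per job is $\Theta(n/\varepsilon^2)$ in the classical Gittins setting. On identical machines with release dates, it is $\tilde\Theta(n/\varepsilon^2)$ for weighted completion time and $\tilde\Theta(n^2/\varepsilon^2)$ for weighted flow time.

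We do not know whether the logarithms in Theorem 10 can be removed. Our quadratic lower bound uses unequal weights, so for unweighted flow time the dependence on $n$ remains between linear and quadratic.

## A Proof of Lemma 4

By Jensen's inequality, the divergence between Bernoulli distributions satisfies
$$\mathrm{KL}(q\|p)\ge-2\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)=-2\log\cos(\psi(p)-\psi(q))\ge(\psi(p)-\psi(q))^2.$$
Choose $p$ with $\psi(p)=\theta_i+\Delta$. If there is no such $p$, the upper deviation is impossible. The event $A_{j,i}>p$ means that a $\mathrm{Bin}(N,p)$ variable is below $i$. By the Chernoff bound, its probability is at most $e^{-N\Delta^2}$. The lower deviation is handled in the same way.

Since $(i-1)/(N-1)\le i/N$, we similarly get $\Pr(A'_{j,i}>p)\le e^{-(N-1)\Delta^2}$. Each of these probabilities is at most $N^{-8}$, and there are at most $3nN\le3N^2$ of them. ∎

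## B Proof of Lemma 11

Drop the index $j$. Write the samples as $F^{-1}(1-U_t)$ with $U_t$ uniform, and put $U_{(m+1)}=1$. If $m\hat S(x)=i$, then $S(x)\le U_{(i+1)}$. So on the $k$th level set, $me(x)$ is at most
$$H_k=\max_{i<2^{k+1},\ i\le m}\big(mU_{(i+1)}-i\big)_+.$$

Represent $U_{(i)}=E_i/E_{m+1}$, where $E_i$ is the $i$th partial sum of independent standard exponentials. The order statistics are independent of $E_{m+1}$. Hence $(m+1)U_{(i)}$ is the conditional expectation of $E_i$ given them. Jensen's inequality and Doob's maximal inequality give
$$\mathbb EH_k^4\le\mathbb E\Big(1+\max_{i\le2^{k+1}}|E_i-i|\Big)^4\le C\,4^k.$$

For every $\lambda>0$, on the $k$th level set we have $e\le\lambda\hat S+(H_k-\lambda2^k)_+/m$. Moreover,
$$\sum_{k\ge0}\mathbb E(H_k-\lambda2^k)_+\le C\sum_{k\ge0}\min\{2^{k/2},\lambda^{-3}2^{-k}\}\le C/\lambda.$$
The level sets cover $[0,\tau)$ and each has mass at most 1. Therefore $\mathbb E\int e\,d\nu\le\lambda\,\mathbb E\int\hat S\,d\nu+C/(\lambda m)$. Taking the infimum over $\lambda$ proves the lemma. ∎

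## C Measurability of Step 3

If all caps are zero, every policy is optimal for $\tilde D$. Otherwise, let $h$ be the largest power of two with $(n+1)h\sum_jw_j\le N^{-2}\sum_jw_j\tau_j$. Round the surrogate sizes up to multiples of $h$.

Adding $h$ to every size raises the optimal delay by at most $nh\sum_jw_j$, because a simulated schedule can be paused at each release to provide the extra service. By Lemma 6, the same bound holds for rounding.

There are countably many pairs consisting of $h$ and a rounded instance. For each, fix in advance a policy within $h\sum_jw_j$ of optimal. Running that policy with padding satisfies Step 3 and depends measurably on the first batch.
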